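\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\la}{\lambda}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vg}{{\mathbf g}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\EE}{{\mathsf E}}
\newcommand{\bu}{\overline{\beta}}
\newcommand{\bl}{\underline{\beta}}

\begin{document}

\title{On the exact rate of convergence for a non-stationary
multiprocessor heterogeneous system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Markovian queue with $S$ heterogeneous processors taken
in a fixed order of preference. For periodic intensities with positive
means and mean load $\rho<1$, the distance between the initially empty
system and the limiting regime is shown to have exact order
$t^{-\kappa}e^{-\beta t}$, where $\beta>0$ and $\kappa\in\{0,1/2,3/2\}$.
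We give explicit two-sided bounds on $\beta$. For any positive
continuous service rates the lower bound is the infimum of $\beta$ over
all periods and all arrival rates with a given mean. In this setting
$\beta$ is independent of the period and of the shape of the arrival
rate if and only if every processor always has a share at least
$1-\sqrt\rho$ of the total service rate. For constant intensities
$\beta$ and $\kappa$ are found from an explicit algebraic equation.
\end{abstract}

\section{Introduction}

This paper deals with the speed at which a queue with heterogeneous
processors and time-varying intensities forgets its initial state.
Transient probabilities for two processors were studied in
\cite{dh2000,aa2018}. Zeifman, Satin, Kiseleva, Panfilova and Korolev
\cite{Z2018} applied the logarithmic norm to that model and obtained
upper bounds on the distance between two solutions; a version with
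catastrophes and repairs is treated in \cite{Ammar2021}. For periodic
intensities and proportional service rates, Remark~2 and Section~6 of
\cite{Z2018} assert, on numerical evidence, that the periodic terms
have no effect on the rate of convergence, so that the bound may be
computed from the averaged model.

More is known for $S$ identical processors. Let $\la_*$ be the mean
arrival rate, $\mu_*$ the mean total service rate,
$\rho=\la_*/\mu_*<1$ and $\bu=(\sqrt{\mu_*}-\sqrt{\la_*})^2$. For
constant intensities the decay parameter equals $\bu$ from a critical
load on, and this load is $1/9$ for $S=2$, see
\cite{Doorn1981,Blanc1984}. For periodic intensities Granovsky and
Zeifman \cite[Section~6]{GZ2004} proved convergence at rate at least
$\bu$ when $\sqrt\rho\ge1-1/S$, and at a smaller positive rate
otherwise. The asymptotics of the periodic regime itself for large
queue lengths are given in \cite{Margolius2019}.

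Here we allow any number of heterogeneous processors, with service
rates that need be neither ordered nor proportional, and we estimate
the distance from both sides. Theorem~\ref{t1} gives a bound for
arbitrary intensities. The main result, Theorem~\ref{t2}, gives the
exact order $t^{-\kappa}e^{-\beta t}$ for all periodic intensities with
positive means and $\rho<1$. Theorem~\ref{t3} places $\beta$ in an
explicit interval $[\bl,\bu]$ and gives two conditions under each of
which the order is $t^{-3/2}e^{-\bu t}$. This covers all three examples
of \cite{Z2018}. Theorem~\ref{t4} shows that, for positive continuous
service rates, $\bl$ is the best bound valid for all periods and all
arrival rates with mean $\la_*$, and it determines when these do not
affect $\beta$. In particular, the averaging rule of \cite{Z2018} is
false in general (Example~2). For constant intensities
Theorem~\ref{t5} and Corollary~\ref{c1} give $\beta$ and $\kappa$ at
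every load $\rho<1$. For periodic intensities outside the conditions of
Theorem~\ref{t3} we obtain $\beta$ as a limit, not in closed form, and
the multiplicative constants in Theorem~\ref{t2} are not explicit.

The triangular transformation of \cite{Z2018} is replaced by a coupling
of two systems that differ by one job. This is the idea of path
coupling \cite{BD1997}; for birth-death processes compare
\cite{CJ2013}. The geometric weights are those of \cite{GZ2004}. The
renewal argument that produces three regimes is modelled on the theory
of pinning models \cite{CGZ2007}, and the last theorem uses Palm's
overflow recursion for ordered servers, see \cite{Cooper1976}.

\section{Description of the model}

There are $S\ge1$ processors and an unlimited common queue. All
intensities are nonnegative and locally integrable.

\smallskip
\noindent (i) Arrivals form a Poisson process of intensity $\la(t)$.
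Processor $i$, when busy, completes its job with intensity $\mu_i(t)$
and then takes a waiting job, if there is one.

\smallskip
\noindent (ii) An arriving job occupies the idle processor with the
smallest number, and waits if all processors are busy.

\smallskip
If $\mu_1(t)\ge\dots\ge\mu_S(t)$, this is the fastest server first
rule, and for $S=2$ it is the model of \cite{Z2018}. Put
$$\mu(t)=\sum_i\mu_i(t),\qquad m(t)=\min_i\mu_i(t),\qquad
[n]=\{1,\dots,n\}.$$
A state $x$ is either a subset of $[S]$ (the busy processors) or a set
$[n]$ with $n>S$. Thus $|x|$ is the number of jobs. Let $X(t)$ be the
state, $\vp(t)$ its distribution, $N(t)=|X(t)|$ and $E(t)=\EE N(t)$.
Initial distributions are assumed to have finite means.

We construct $X(t)$ from independent Poisson processes
$A,D_1,\dots,D_S$ with intensities $\la,\mu_1,\dots,\mu_S$. A point of
$A$ adds to $x$ the smallest positive integer not in $x$. A point of
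$D_i$ turns $x$ into $x\setminus\{i\}$ if $|x|\le S$, and $[n]$ into
$[n-1]$ if $n>S$. Put $D=\sum_iD_i$ and $W=A-D$.

Below $C$ and $c$ are positive constants that may change from line to
line, and $f\asymp g$ means that $cg\le f\le Cg$ for large $t$.

\section{Bounds on the rate of convergence}

Call a pair of states $u=(x,y)$ an \emph{edge} if $x\subset y$ and
$|y|=|x|+1$, and call $|u|=|x|$ its \emph{level}. Each level $n\ge S$
contains one edge. We write $o=([S],[S+1])$.

Drive both components of an edge by the same Poisson processes. An
arrival gives an edge of the next level. At a level $n\ge S$ any point
of $D$ gives an edge of level $n-1$. If $u=(x,x\cup\{j\})$ and $|u|<S$,
a point of $D_j$ merges the components, a point of $D_i$ with $i\in x$
gives an edge of the preceding level, and the other points of $D$ do
nothing. We thus get a Markov chain $Y(t)$ on edges, killed at the
merging time $\tau$. Denote its transition function by $K_{s,t}(u,v)$.

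Let $\Delta(t)=\vp^{**}(t)-\vp^*(t)$ be the difference of two solutions
of the forward Kolmogorov system. For $u=(x,y)$ put
$\vg_u={\mathbf 1}_y-{\mathbf 1}_x$, where ${\mathbf 1}_x$ is the unit
mass at $x$. Joining each state to $\emptyset$ by a chain of edges, we
can write $\Delta(s)=\sum_uc_u\vg_u$ with $\sum|c_u|<\infty$. For any
such representation the coupling gives
\begin{equation}
\Delta(t)=\sum_{u,v}c_uK_{s,t}(u,v)\,\vg_v. \label{rep}
\end{equation}
For $s=0$ it follows that
\begin{gather}
\PP^{**}(N(t)>n)-\PP^{*}(N(t)>n)
=\sum_uc_u\PP_u(\tau>t,\ |Y(t)|=n), \label{tail}\\
E^{**}(t)-E^*(t)=\sum_uc_u\PP_u(\tau>t),\qquad
\|\Delta(t)\|_1\le2\sum_u|c_u|\PP_u(\tau>t). \label{mean}
\end{gather}
We say that the initial distributions are \emph{ordered} if they are
different and can be coupled so that $X^*(0)\subset X^{**}(0)$. Then
the $c_u$ can be taken nonnegative and not all zero.

For $\delta\ge1$ put $\|\Delta\|_{1\delta}=\inf\sum_u|c_u|\delta^{|u|}$,
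the infimum being over all representations of $\Delta$. Then
$$\tfrac12\|\Delta\|_1\le\|\Delta\|_{1\delta}
\le\sum_x|\Delta_x|\sum_{k=0}^{|x|-1}\delta^k .$$
The generator of $Y$ takes the function $\delta^{|u|}$ into
$-\alpha_u(t,\delta)\delta^{|u|}$. For $|u|\ge S$ the coefficient
$\alpha_u$ equals
$$\theta(t,\delta)=\mu(t)(1-\delta^{-1})-\la(t)(\delta-1),$$
and for $u=(x,x\cup\{j\})$ with $|u|<S$ it equals
$$\mu_j(t)+(1-\delta^{-1})\sum_{i\in x}\mu_i(t)-\la(t)(\delta-1).$$
The least of these numbers is
\begin{equation}
\alpha(t,\delta)=\min\{\mu(t)(1-\delta^{-1}),\,m(t)\}-\la(t)(\delta-1).
\end{equation}
The forward operator of $Y$ is bounded in $l_1$ with weights
$\delta^{|u|}$, and its norm is locally integrable. So the forward
equation yields
\begin{equation}
e^{\int_s^t\alpha}\sum_vK_{s,t}(u,v)\delta^{|v|}
=\delta^{|u|}-\int_s^te^{\int_s^{t'}\alpha}\sum_vK_{s,t'}(u,v)
\delta^{|v|}(\alpha_v-\alpha)(t',\delta)\,dt'\le\delta^{|u|}.
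\label{drift}
\end{equation}

A subscript $*$ will denote a long-run mean, for instance
$\la_*=\lim t^{-1}\int_0^t\la$. When $\la_*$ and $\mu_*$ exist and are
positive and finite, put
$$\rho=\frac{\la_*}{\mu_*},\quad \delta_0=\rho^{-1/2},\quad
\theta_*(\delta)=(\delta-1)\Big(\frac{\mu_*}{\delta}-\la_*\Big),\quad
\bu=(\sqrt{\mu_*}-\sqrt{\la_*})^2 .$$
The function $\theta_*$ increases on $(0,\delta_0]$ and attains its
maximum $\bu$ only at $\delta_0$. For $\rho<1$ the equality
$\alpha(t,\delta_0)=\theta(t,\delta_0)$ holds almost everywhere if and
only if
\begin{equation}
m(t)\ge(1-\sqrt\rho\,)\,\mu(t)\quad\mbox{for almost all }t. \label{H}
\end{equation}

\begin{theorem}\label{t1}
{\rm (a)} For any intensities, any $\delta\ge1$ and $t\ge s\ge0$,
$$\|\Delta(t)\|_{1\delta}\le
\exp\Big(-\int_s^t\alpha(t',\delta)\,dt'\Big)\|\Delta(s)\|_{1\delta}.$$
{\rm (b)} Let the means exist, $0<\la_*<\mu_*<\infty$, and let the
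initial distributions be ordered. Then
$\liminf t^{-1}\ln\|\Delta(t)\|_1\ge-\bu$. If also \eqref{H} holds and
$\|\Delta(0)\|_{1\delta_0}<\infty$, then
$t^{-1}\ln\|\Delta(t)\|_1\to-\bu$.
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{rep} and \eqref{drift}. For (b) fix $u$
with $c_u>0$ and $\delta>\delta_0$. Let $\widetilde\PP$ correspond to
the intensities $\delta\la$ and $\mu_i/\delta$. Under $\widetilde\PP$
we have $W(t)/t\to\nu=\delta\la_*-\mu_*/\delta>0$ almost surely. Take
$t_0$ with $\int_0^{t_0}\la>0$. For large $k$ there is a positive
$\widetilde\PP$-probability that $A(t_0)=k$, $D(t_0)=0$ and
$W(t)-W(t_0)\ge S-k$ for all $t\ge t_0$. Hence the events
$$\Gamma_t=\{\tau>t,\ |Y(t)|=|u|+W(t),\ W(t)\le2\nu t\}$$
satisfy $\liminf\widetilde\PP_u(\Gamma_t)>0$. On $[0,t]$ the density
$d\PP/d\widetilde\PP$ is $\delta^{-W(t)}\exp(-\int_0^t\theta)$, so
$$\PP_u(\Gamma_t)\ge\exp\{-(\theta_*(\delta)+2\nu\ln\delta)t+o(t)\}.$$
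Only $O(t)$ levels are possible on $\Gamma_t$. By \eqref{tail} the same
lower bound therefore holds for $\|\Delta(t)\|_1$. Let
$\delta\downarrow\delta_0$, so that $\nu\to0$. The last assertion
follows from (a) with $\delta=\delta_0$.
\end{proof}

{\bf Remark 1.} For identical processors and $\delta\le S/(S-1)$ the
exponent in (a) is that of \cite[Proposition~6]{GZ2004}, and \eqref{H}
is the heavy traffic condition of that paper.

\section{The case of periodic intensities}

Let the intensities be 1-periodic, with $\la_*>0$ and all
$\mu_{i*}>0$. Put $K=K_{0,1}$ and
$$\phi(t)=K_{0,t}(o,o)=\PP_{[S+1]}(N(t)>S)-\PP_{[S]}(N(t)>S).$$
With positive probability a period contains no Poisson points, and with
positive probability it contains just one point of a prescribed type.
Every edge can be led to $o$ by such steps. From $o$, arrivals lead to
all higher edges, a point of $D_j$ leads to $([S]\setminus\{j\},[S])$,
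and further services lead to any $(x,x\cup\{j\})$ with
$x\subset[S]\setminus\{j\}$. So $K$ is irreducible and has a positive
diagonal. Since $\phi(n+l)\ge\phi(n)\phi(l)$, we may define
\begin{equation}
\beta=\lim_{n\to\infty}\frac{-\ln\phi(n)}{n}
=\inf_{n\ge1}\frac{-\ln\phi(n)}{n}\ge0. \label{beta}
\end{equation}
By irreducibility, $K^n(u,u)^{1/n}\to e^{-\beta}$ for every edge $u$.

We shall use two known results.

\smallskip
\noindent (A) Let $q$ be the distribution of the difference of two
independent Poisson variables with the same positive mean, and let
$H=(q(j-i))_{i,j\ge1}$. Then $H^n(i,j)\le Cij(n+1)^{-3/2}$ for all
$i,j,n$, and $n^{3/2}H^n(i,j)$ has a positive finite limit for fixed
$i,j$. These are special cases of \cite[Lemma~2.2]{AS2014} and
\cite[Theorem~6]{DW2015}.

\smallskip
\noindent (B) Let $(f_n)_{n\ge1}$ be a probability distribution with
$f_1>0$, and let $U=\sum_{k\ge0}f^{*k}$. If $f$ has a finite mean, then
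$U_n$ has a positive limit (the renewal theorem). If
$f_n\sim cn^{-3/2}$, then $U_n\sim(2\pi c)^{-1}n^{-1/2}$
\cite[Theorem~B]{Doney1997}.

\smallskip
Let $\mathcal C$ be the Banach space of sequences $(a_n)_{n\ge0}$ for
which $n^{3/2}a_n$ converges, with the norm
$\|a\|_{\mathcal C}=\sup(n+1)^{3/2}|a_n|$. Splitting the sum at $n/2$
shows that $\mathcal C$ is closed under convolution and that
$\|a*b\|_{\mathcal C}\le C\|a\|_{\mathcal C}\|b\|_{\mathcal C}$. If
$a\in\mathcal C$ is nonnegative and has sum $\sigma<1$, then
$\sum_ka^{*k}\in\mathcal C$. Indeed, one of $k$ indices with sum $n$ is
at least $n/k$, whence
$\|a^{*k}\|_{\mathcal C}\le k^{5/2}\sigma^{k-1}\|a\|_{\mathcal C}$. The
space $\mathcal E$ of exponentially decreasing sequences has the same
two closure properties, as is seen from generating functions.

\begin{lemma}\label{l1}
For every $\rho>0$ we have $\beta\le\bu$. There is
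$\kappa\in\{0,\frac12,\frac32\}$, equal to $0$ if and only if
$\beta<\bu$, such that for
$$r(t)=(1+t)^{-\kappa}e^{-\beta t}$$
the ratio $\phi(n)/r(n)$ has a positive finite limit, and
\begin{equation}
K^n(u,o)\le C(1+|u|)\,\delta_0^{|u|}\,r(n)\quad\mbox{for all }u,n.
\label{unif}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: high levels.} Fix $M\ge S$ and identify the edges above
level $M$ with their levels. For $i,j\ge1$ put
$$J(i,j)=e^{\bu}\delta_0^{j-i}K(M+i,M+j),\qquad
H(i,j)=e^{\bu}\delta_0^{j-i}\PP(W(1)=j-i).$$
Since $\la_*\delta_0=\mu_*/\delta_0=\sqrt{\la_*\mu_*}$, the matrix $H$
is that of (A) with the Poisson mean $\sqrt{\la_*\mu_*}$. The processes
$|Y(t)|$ and $M+i+W(t)$ coincide until they reach $S-1$. For either of
them to do so and then to be at $M+j$ at time 1, it is necessary that
$D(1)>M+i-S$ and $A(1)>M+j-S$. These variables are independent and have
all exponential moments. So $V=J-H$ satisfies
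$$|V(i,j)|\le\varepsilon_M2^{-i-j},\qquad
\varepsilon_M\to0\quad(M\to\infty).$$
Expand $(H+V)^n(i,j)$. By (A) and the convolution inequality, the terms
with exactly $k$ factors $V$ add up to a sequence in $\mathcal C$ of
norm at most $Cij(C\varepsilon_M)^k$, where $C$ does not depend on $M$.
The term with $k=0$ is $H^n(i,j)$. We can therefore fix $M$ so large
that
\begin{equation}
(J^n(i,j))_n\in\mathcal C,\qquad \|(J^n(i,j))_n\|_{\mathcal C}\le Cij,
\qquad\lim n^{3/2}J^n(1,1)>0. \label{J}
\end{equation}
As $K^n(M+1,M+1)\ge e^{-\bu n}J^n(1,1)$, we get $\beta\le\bu$.

\emph{Step 2: first returns.} Put
$G(u,v)=e^\beta\delta_0^{|v|-|u|}K(u,v)$, and let the weight of a path
be the product of the entries of $G$ along it. For any edge $w$ the
loops of first return to $w$ have total weight at most 1, since
otherwise $\sum_nG^n(w,w)\zeta^n$ would diverge for some $\zeta<1$.

For a set $F$ of edges let $f^F_n(u,v)$, $n\ge1$, be the weight of all
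paths of length $n$ from $u$ to $v$ with no intermediate point in $F$.
Let $F_0$ be the finite set of edges of level at most $M$. The Poisson
tails give $G(v,M+j)+G(M+j,v)\le C2^{-j}$ for $v\in F_0$. Above level
$M$ we have $G=e^{\beta-\bu}J$. Hence, for $v\in F_0$,
\begin{equation}
f_n^{F_0}(M+i,v)=e^{(\beta-\bu)(n-1)}\sum_jJ^{n-1}(i,j)G(M+j,v)
\le Ci\,n^{-3/2}e^{(\beta-\bu)n}. \label{entr}
\end{equation}
Let $\mathcal A=\mathcal C$ if $\beta=\bu$, and $\mathcal A=\mathcal E$
if $\beta<\bu$. Adding a first step in \eqref{entr} and using
\eqref{J}, we see that $f^{F_0}(u,v)\in\mathcal A$ for all
$u,v\in F_0$.

Now remove the edges $w\ne o$ from $F_0$ one at a time, by the identity
$$f^{F\setminus\{w\}}(u,v)=f^F(u,v)
+f^F(u,w)*\sum_{k\ge0}f^F(w,w)^{*k}*f^F(w,v).$$
The sum of the sequence $f^F(w,w)$ is less than 1, because $o\in F$ and
some loop of first return to $w$ with positive weight passes through
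$o$. So we stay in $\mathcal A$, and finally
$f=f^{\{o\}}(o,o)\in\mathcal A$. Also $f_1>0$ and $\sum f_n\le1$.

Suppose $\beta=\bu$. Consider the loops that go from $o$ to $M+1$ by a
shortest path, then stay above level $M$ and come back to $M+1$, and
then go to $o$ by a shortest path. They give $f_n\ge cJ^{n-l}(1,1)$ for
a fixed $l$, so $\lim n^{3/2}f_n>0$ in this case.

\emph{Step 3: the three regimes.} The sequence
$U_n=G^n(o,o)=e^{\beta n}\phi(n)$ equals $\sum_kf^{*k}$. If $\beta=\bu$
and $\sum f_n<1$, then $U\in\mathcal C$ and $U\ge f$, so $\kappa=3/2$.
If $\beta=\bu$ and $\sum f_n=1$, then (B) gives $\kappa=1/2$. If
$\beta<\bu$, then $\sum f_n=1$, since otherwise $U\in\mathcal E$,
contrary to \eqref{beta}. Here $f$ has a finite mean, and (B) gives
$\kappa=0$.

For $v\in F_0$ choose $l$ with $G^l(o,v)>0$. Then
$G^n(v,o)\le CU_{n+l}\le C(1+n)^{-\kappa}$. For $u\notin F_0$ we split
the paths at their first visit to $F_0$ and get from \eqref{entr}
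$$G^n(u,o)\le C|u|\sum_{k=1}^nk^{-3/2}(1+n-k)^{-\kappa}
\le C|u|(1+n)^{-\kappa}.$$
This proves \eqref{unif}.
\end{proof}

\begin{theorem}\label{t2}
Let the intensities be 1-periodic with positive means, and let
$\rho<1$. Then $0<\beta\le\bu$, and the function
$r(t)=(1+t)^{-\kappa}e^{-\beta t}$ of Lemma~\ref{l1} has the following
properties.

{\rm (a)} There is a constant $C$ such that, for all initial
distributions and all $t\ge0$,
$$\|\Delta(t)\|_1+|E^{**}(t)-E^*(t)|
\le C\,r(t)\sum_x(1+|x|)\rho^{-|x|/2}|\Delta_x(0)|.$$

{\rm (b)} If the initial distributions are ordered and the sum in
{\rm (a)} is finite, then
$$\|\Delta(t)\|_1\asymp E^{**}(t)-E^*(t)\asymp t^{-\kappa}e^{-\beta t}.$$

{\rm (c)} There is a unique 1-periodic regime $\pi(t)$, and {\rm (b)}
applies to the pair formed by the initially empty system and $\pi(t)$.
\end{theorem}

\begin{proof}
If $N(t)\ge S$ throughout $[0,1]$, then $N(1)=N(0)+W(1)$. Otherwise
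$N(1)\le S+A(1)$. Hence, for $\delta_0<\delta<1/\rho$,
$$\EE_x\delta^{N(1)}\le e^{-\theta_*(\delta)}\delta^{|x|}+C,
\qquad\theta_*(\delta)>0.$$
The chain $X(n)$ is irreducible and aperiodic, so by Foster's criterion
it is positive recurrent. Its invariant distribution $\pi(0)$ generates
the unique 1-periodic regime. Iteration and Fatou's lemma give
$\sum_x\pi_x(0)\delta^{|x|}<\infty$. The pair
${\mathbf 1}_\emptyset,\pi(0)$ is ordered, so (c) will follow from (b).

The components of $Y$ have merged by the time the larger one is empty.
Thus $\tau<\infty$ almost surely and $\phi(n)\to0$. If $\beta$ were
zero, Lemma~\ref{l1} would give $\kappa=0$ and $\lim\phi(n)>0$. So
$\beta>0$.

On the event $n<\tau\le n+1$ the chain $Y$ is alive below level $S$ at
some moment of $[n,n+1)$. From the first such moment, with probability
at least $c$, there are no Poisson points up to time $n+1$, and in the
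next period there are exactly $S-|Y|$ arrivals and no points of $D$.
This leads to $o$. By the strong Markov property,
$\PP_u(n<\tau\le n+1)\le CK^{n+2}(u,o)$. We sum over
$n\ge\lfloor t\rfloor$, using \eqref{unif} and $\beta>0$, and get
\begin{equation}
\PP_u(\tau>t)\le C(1+|u|)\,\delta_0^{|u|}\,r(t). \label{surv}
\end{equation}
Write $\Delta(0)=\sum_x\Delta_x(0)({\mathbf 1}_x-{\mathbf 1}_\emptyset)$.
Each bracket is a sum of vectors $\vg_u$ of levels $0,\dots,|x|-1$.
Since $\delta_0>1$, part (a) follows from \eqref{mean} and
\eqref{surv}.

For (b) take $u$ with $c_u>0$ and $l$ with $K^l(u,o)>0$. For $t\ge l$,
\begin{equation}
K_{0,t}(u,o)\ge K^l(u,o)\,\phi(\lfloor t\rfloor-l)\,e^{-\la_*-\mu_*}
\ge c\,r(t). \label{low}
\end{equation}
It remains to apply \eqref{tail} with $n=S$, and \eqref{mean}.
\end{proof}

We now estimate $\beta$ explicitly. Put
\begin{equation}
\bl=\max_{\delta\ge1}\Big\{\int_0^1
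\min\{\mu(t)(1-\delta^{-1}),\,m(t)\}\,dt-\la_*(\delta-1)\Big\}.
\label{bl}
\end{equation}
The expression being maximized does not exceed $\theta_*(\delta)$. So
$\bl\le\bu$, with equality if and only if \eqref{H} holds. If the
service rates are constant multiples of one function, the integral is
$\min\{\mu_*(1-\delta^{-1}),m_*\}$, and
\begin{equation}
\bl=\begin{cases}
(\sqrt{\mu_*}-\sqrt{\la_*})^2,&\la_*\mu_*\ge(\mu_*-m_*)^2,\\[2pt]
m_*\Big(1-\dfrac{\la_*}{\mu_*-m_*}\Big),&\la_*\mu_*<(\mu_*-m_*)^2.
\end{cases} \label{prop}
\end{equation}

\begin{theorem}\label{t3}
Let the assumptions of Theorem~\ref{t2} hold.

{\rm (a)} If \eqref{H} holds, then $\beta=\bu$ and $\kappa=3/2$.
Otherwise $\bl<\beta\le\bu$.

{\rm (b)} We also have $\beta=\bu$ and $\kappa=3/2$, whatever the shape
of the intensities, if
$$\mu_*(1-\sqrt\rho\,)\le\eta,\qquad\mbox{where }
\eta=e^{-\sqrt{\la_*\mu_*}}\big(1-e^{-\min_i\mu_{i*}}\big).$$
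\end{theorem}

\begin{proof}
(a) Let $\delta$ attain the maximum in \eqref{bl}. By \eqref{drift} the
irreducible matrix $e^{\bl}\delta^{|v|-|u|}K(u,v)$ is substochastic.
For $u=([S]\setminus\{1\},[S])$ we have
$\alpha_u-\alpha\ge\alpha_u-\theta=\mu_1(t)/\delta$, so the sum of this
row is less than 1. The matrix is therefore transient, that is,
$\sum_ne^{\bl n}\phi(n)<\infty$. By Lemma~\ref{l1}, either $\beta>\bl$,
or $\beta=\bl=\bu$ and $\kappa=3/2$. This proves (a).

(b) Start $Y$ at $o$. Let $\sigma_1$ be the first moment at which $Y$
is alive below level $S$, and $\sigma_{k+1}$ the first such moment not
earlier than $\sigma_k+1$. Put
$$Z(t)=1_{\{\tau>t\}}\,\delta_0^{|Y(t)|}
\exp\int_0^t\theta(t',\delta_0)\,dt'.$$
On $[0,\sigma_1]$ and on $[\sigma_k+1,\sigma_{k+1}]$ this process is
proportional to the positive martingale
$\delta_0^{W(t)}\exp\int_0^t\theta$. Let $Y(\sigma_k)=(x,x\cup\{j\})$.
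During the next unit of time the level grows by at most the number of
arrivals, and $Y$ is killed if there is no arrival and $D_j$ has a
point. So the conditional mean of $Z(\sigma_k+1)/Z(\sigma_k)$ is at
most
$$e^{\bu}\big(e^{\la_*(\delta_0-1)}-e^{-\la_*}(1-e^{-\mu_{j*}})\big)
\le e^{\mu_*(1-\sqrt\rho)}(1-\eta)\le e^\eta(1-\eta)<1.$$
By optional stopping, $\EE[Z(\sigma_k);\sigma_k<\infty]$ decreases
geometrically in $k$. Moreover, $Z(\sigma_k)\ge ce^{\bu\sigma_k}$, and
$\tau\in(\sigma_k,\sigma_k+1]$ for some $k$. Hence
$\EE_oe^{\bu\tau}<\infty$ and $\sum_ne^{\bu n}\phi(n)<\infty$. Apply
Lemma~\ref{l1} again.
\end{proof}

Next we show that $\bl$ and condition \eqref{H} cannot be improved. Fix
the service rates and $\la_*$. Let $\Lambda$ be the set of positive
continuous 1-periodic functions with mean $\la_*$. For $\la\in\Lambda$
and $T>0$ let $\beta_T(\la)$ be the exponent of the $T$-periodic system
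with intensities $\la(t/T)$, $\mu_i(t/T)$. By a change of time,
$T\beta_T(\la)$ is the exponent \eqref{beta} of the 1-periodic system
with intensities $T\la(t)$, $T\mu_i(t)$.

\begin{theorem}\label{t4}
Let $\mu_1,\dots,\mu_S$ be positive, continuous and 1-periodic, and let
$0<\la_*<\mu_*$. Then
$$\inf_{\la\in\Lambda,\ T>0}\beta_T(\la)=\bl.$$
The exponent $\beta_T(\la)$ is the same for all $\la\in\Lambda$ and
$T>0$ if and only if \eqref{H} holds.
\end{theorem}

\begin{proof}
Theorem~\ref{t3} gives $\beta_T(\la)\ge\bl$. We claim that for
$\la\in\Lambda$
\begin{equation}
\limsup_{T\to\infty}\beta_T(\la)\le I(\la):=\int_0^1
\min\big\{(\sqrt{\mu(t)}-\sqrt{\la(t)})^2,\ \la(t)+m(t)\big\}\,dt.
\label{slow}
\end{equation}
For constant positive intensities and any load,
$-t^{-1}\ln\phi(t)\to\beta$, and $\beta\le(\sqrt\mu-\sqrt\la)^2$ by
Lemma~\ref{l1}. Also $\beta\le\la+m$, because the edge
$(\emptyset,\{j\})$ is left at rate $\la+\mu_j$. In the general case
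divide $[0,T]$ into $l$ equal intervals, and replace each intensity on
each interval by its minimum there. The original Poisson processes are
the sums of the reduced ones and of independent remainders. The
remainders have no points in $[0,T]$ with probability
$e^{-\varepsilon_lT}$, where $\varepsilon_l$ does not depend on $T$ and
tends to zero. Requiring $Y$ to be at $o$ at the end of each interval,
we get from \eqref{beta}
$$\beta_T(\la)\le-\frac1T\ln K_{0,T}(o,o)
\le\varepsilon_l-\frac1T\sum_{k=1}^l\ln\phi_k(T/l),$$
where $\phi_k$ corresponds to the constant intensities of the $k$th
interval. Letting $T\to\infty$ and then $l\to\infty$ proves
\eqref{slow}.

Put $z=1-\delta^{-1}\in[0,1)$. The function maximized in \eqref{bl}
becomes
$$\int_0^1\min\{z\mu,m\}\,dt-\frac{\la_*z}{1-z}.$$
It is concave, its derivative at zero is $\mu_*-\la_*>0$, and it tends
to $-\infty$ as $z\to1$. At its maximum point $z\in(0,1)$ the one-sided
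derivatives give
$$\int_{\{z\mu<m\}}\mu\,dt\le\la_*\delta^2\le\int_{\{z\mu\le m\}}\mu\,dt.$$
Choose a set $B\subset[0,1]$ between these two sets with
$\int_B\mu\,dt=\la_*\delta^2$, and put $\la_0=\delta^{-2}\mu1_B$. Then
$\la_0$ has mean $\la_*$, and
$$I(\la_0)\le z^2\int_B\mu\,dt+\int_{[0,1]\setminus B}m\,dt
=\int_0^1\min\{z\mu,m\}\,dt-z(1-z)\la_*\delta^2=\bl,$$
since $z(1-z)\delta^2=\delta-1$. The functional $I$ is continuous on
the nonnegative functions in $L_1[0,1]$, and $\la_0$ lies in the
closure of $\Lambda$. So the infimum is $\bl$.

Finally, by Theorem~\ref{t3}(a), under \eqref{H} all the
$\beta_T(\la)$ equal $\bu$. If \eqref{H} fails, they are all strictly
greater than their infimum, so they are not all equal.
\end{proof}

{\bf Remark 2.} For two processors with $\mu_1(t)=(1+\chi)\mu_2(t)$,
$\chi\ge0$, as in \cite{Z2018}, condition \eqref{H} reads
$\la_*\mu_*\ge\mu_{1*}^2$. Below this threshold the best bound that
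uses only the means is $\mu_{2*}(1-\la_*/\mu_{1*})$. For equal
processors the threshold is $\rho=1/4$, whereas for constant
intensities it is $\rho=1/9$.

\smallskip

{\bf Remark 3.} Without proportionality, the means may give no positive
bound that is valid for all periods. Let $\la_*=2$ and $\mu_2\equiv1$.
Let $\mu_1\ge1$ be continuous, have mean $100$, and equal 1 outside an
interval of length $\varepsilon$. Then $\rho<0.02$, but \eqref{bl}
gives $\bl\le\varepsilon$.

\section{The case of constant intensities}

Let the intensities be constant and positive, with $\la<\mu$. Regard
the first $k$ processors as a loss system. Suppose that they are all
busy at time zero, and let $\gamma_k(s)$ be the Laplace transform of
the time until an arrival finds them all busy. At the first overflow
from the first $k-1$ processors, either processor $k$ is still busy, or
it takes the job and the initial situation is restored. Hence
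$$\gamma_k(s)=\gamma_{k-1}(s+\mu_k)
+\big(\gamma_{k-1}(s)-\gamma_{k-1}(s+\mu_k)\big)\gamma_k(s),$$
which is Palm's recursion:
\begin{equation}
\gamma_0(s)=\frac{\la}{\la+s},\qquad
\gamma_k(s)=\frac{\gamma_{k-1}(s+\mu_k)}
{1-\gamma_{k-1}(s)+\gamma_{k-1}(s+\mu_k)}. \label{palm}
\end{equation}
For $s>0$ the passage time from $[S]$ to $[S+1]$ has transform
$\gamma_S(s)$. The passage time back is an $M/M/1$ busy period, whose
transform is the root $\delta\in(0,1)$ of $s=-\theta_*(\delta)$. Let
$L_1$ and $L_0$ be the Laplace transforms of $\PP(N(t)>S)$ for the
initial states $[S+1]$ and $[S]$. Then $L_1=(1-\delta)/s+\delta L_0$
and $L_0=\gamma_SL_1$. Solving for $L_1-L_0$, we get for $0<\delta<1$
\begin{equation}
\int_0^\infty e^{\theta_*(\delta)t}\phi(t)\,dt
=\frac1{(\mu/\delta-\la)\Psi(\delta)},\qquad
\Psi(\delta)=\frac{1-\delta\gamma_S(-\theta_*(\delta))}
{1-\gamma_S(-\theta_*(\delta))}. \label{lapl}
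\end{equation}
We regard $\Psi$ as a rational function in lowest terms.

\begin{theorem}\label{t5}
Let the intensities be constant and positive, with $\la<\mu$. If $\Psi$
has no zero in $(1,\delta_0]$, then $\beta=\bu$ and $\kappa=3/2$.
Otherwise let $\hat\delta$ be its least zero there. Then
$\beta=(\hat\delta-1)(\mu/\hat\delta-\la)$, with $\kappa=0$ if
$\hat\delta<\delta_0$ and $\kappa=1/2$ if $\hat\delta=\delta_0$.
\end{theorem}

\begin{proof}
Define $\delta'\in(1,\delta_0]$ by $\theta_*(\delta')=\beta$. By
\eqref{surv} and \eqref{low}, $\phi(t)\asymp r(t)$. So the integral in
\eqref{lapl} is finite and real analytic on $(0,\delta')$. The identity
extends to this interval, and $\Psi$ has no zero in it. As
$\delta\uparrow\delta'$, the integral tends to infinity if and only if
$\kappa\ne3/2$. Since $\mu/\delta'>\la$, we have $\Psi(\delta')=0$ if
and only if $\kappa\ne3/2$. It remains to recall that $\kappa=0$ if and
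only if $\delta'<\delta_0$.
\end{proof}

\begin{corollary}\label{c1}
Let $S=2$ and let the intensities be constant, with $\mu_1\ge\mu_2>0$
and $0<\rho<1$. Put $a=\mu_1/\mu$, $b=\mu_2/\mu$ and
$$\xi_c=\frac{2-ab+\sqrt{(2-ab)^2-4ab(3+b-2ab)}}{2(3+b-2ab)}.$$
If $\sqrt\rho\ge\xi_c$, then $\beta=(\sqrt\mu-\sqrt\la)^2$, with
$\kappa=3/2$ for $\sqrt\rho>\xi_c$ and $\kappa=1/2$ for
$\sqrt\rho=\xi_c$. If $\sqrt\rho<\xi_c$, then $\kappa=0$ and
$\beta=(\hat\delta-1)(\mu/\hat\delta-\la)$, where $\hat\delta$ is the
least root greater than 1 of
\begin{equation}
\rho^2(1-2ab)\delta^4-\rho(1-ab)\delta^3+(ab+\rho+\rho b)\delta^2
-\delta+1=0. \label{quart}
\end{equation}
\end{corollary}

\begin{proof}
Scale time so that $\mu=1$. Put $s=-\theta_*(\delta)$,
$w=s+\rho=\rho\delta+\delta^{-1}-1$ and $d(s)=(s+\rho)^2+as$. Then
\eqref{palm} gives $\gamma_1(s)=\rho w/d(s)$ and
\begin{equation}
\Psi(\delta)=1+\frac{\rho(w+b)d(s)}{(\delta^{-1}-\rho)(w+a)d(s+b)}
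=\frac{\delta^{-2}R(\delta)}{(\delta^{-1}-\rho)(w+a)d(s+b)},
\label{psi2}
\end{equation}
where
$$R=h_1h_2-(a-b)\rho(1+b\rho\delta^2),\quad
h_1=\delta^{-1}+a\rho\delta-b,\quad h_2=\delta^{-1}+\rho\delta-a.$$
The left-hand side of \eqref{quart} is $\delta^2R(\delta)$.

At $\delta=1$ the functions $h_1$, $h_2$, $R$ are positive, and $h_1$,
$h_2$ strictly decrease on $[1,\delta_0]$. Let $\mathcal I$ be the
subinterval of $[1,\delta_0]$ on which $h_1,h_2\ge0$. Then $R$ strictly
decreases on $\mathcal I$, and $R\le0$ wherever $h_1h_2=0$. So the
least zero of $R$ in $(1,\delta_0]$, if there is one, belongs to
$\mathcal I$. Moreover, $R$ has no zero in $(1,\delta_0)$ if and only
if $h_1,h_2,R\ge0$ at $\delta_0$.

Every zero of $\Psi$ in $(1,\delta_0]$ is a zero of $R$. Conversely,
the denominator in \eqref{psi2} does not vanish at a zero of $R$ in
$\mathcal I$. Indeed, there $w+a=h_1+b\rho\delta>0$ and $w+b=h_2\ge0$.
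Suppose that $d(s+b)=(w+b)(w+1)-a\rho$ vanishes. Then $w+b\ne0$, and
comparing the numerators in \eqref{psi2} gives $d(s)=0$. This is
impossible, since $d(s+b)-d(s)=b(2w+a+b)>0$. Thus in Theorem~\ref{t5}
we may replace $\Psi$ by $R$.

Put $\xi=\sqrt\rho$. At $\delta_0$ we have $h_1=(1+a)\xi-b$,
$h_2=2\xi-a$ and
\begin{align*}
R&=\xi^2\big[(1+a-b/\xi)(2-a/\xi)-(a-b)(1+b)\big]\\
&=(3+b-2ab)\xi^2-(2-ab)\xi+ab.
\end{align*}
The inequalities $h_1,h_2\ge0$ mean that $\xi\ge\max\{b/(1+a),a/2\}$.
On this half-line the expression in square brackets strictly increases
from a nonpositive value. Hence $h_1,h_2,R\ge0$ if and only if $\xi$ is
at least the larger root $\xi_c$ of the quadratic, and then $R=0$ only
for $\xi=\xi_c$.
\end{proof}

{\bf Remark 4.} For $\mu_1=\mu_2$ we recover the known critical load
$\xi_c^2=1/9$. As $\mu_2/\mu_1\to0$, the critical load tends to $4/9$.

\section{Examples}

In this section $S=2$. The exponent proposed in \cite{Z2018} is
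$\beta_{*0}=\min_{i\le5}\alpha_{i0}$, where $\epsilon>0$ and
$\delta,\delta_1>1$ are free parameters, $\alpha_{50}=\theta_*(\delta)$,
and
\begin{align*}
\alpha_{10}&=\mu_{1*}-\epsilon\la_*,&
\alpha_{20}&=\la_*+\mu_{2*}-(\mu_{1*}-\mu_{2*})/\epsilon,\\
\alpha_{30}&=\mu_{1*}-\la_*(\delta_1-1),&
\alpha_{40}&=\mu_*-\la_*(\delta-1)-(\mu_*+\epsilon\mu_{2*})/\delta_1.
\end{align*}

{\bf Example 1.} The three examples of \cite{Z2018} satisfy \eqref{H}.
Theorems~\ref{t2} and~\ref{t3} give the following exact orders of
convergence from the empty state, both for the distribution and for the
mean. Here $f=1+\sin2\pi t$ and $g=1+\cos2\pi t$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccc|c|c}
$\la$&$\mu_1$&$\mu_2$&bound in \cite{Z2018}&exact order\\ \hline
$f$&$2$&$2$&$e^{-(1-\epsilon)t}$&$t^{-3/2}e^{-t}$\\
$3f$&$2$&$2$&$e^{-0.07t}$&$t^{-3/2}e^{-(7-4\sqrt3)t}$\\
$8f$&$6g$&$5g$&$e^{-0.2t}$&$t^{-3/2}e^{-(19-4\sqrt{22})t}$
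\end{tabular}
\end{center}

{\bf Example 2.} Let $\mu_1=6$, $\mu_2=5$ and $\la_*=2$. The choice
$\epsilon=2/7$, $\delta=2$, $\delta_1=9/4$ gives
$$\alpha_{10}=\tfrac{38}{7},\qquad
\alpha_{20}=\alpha_{30}=\alpha_{50}=\tfrac72,\qquad
\beta_{*0}=\alpha_{40}=\tfrac{73}{21}.$$
On the other hand, \eqref{prop} gives $\bl=10/3<73/21$. By
Theorem~\ref{t4} there are $\la\in\Lambda$ and $T$ such that the
1-periodic system with intensities $T\la(t)$, $6T$, $5T$ has exponent
less than $73T/21$. For this system $\beta_{*0}=73T/21$. By
Theorem~\ref{t2}(b), the bound $\|\Delta(t)\|_1\le Ce^{-\beta_{*0}t}$
fails for the initial states $\emptyset$ and $\{1\}$, whatever the
constant $C$.

\smallskip

{\bf Example 3.} Let $\la=49$, $\mu_1=99$ and $\mu_2=1$. Then
$\sqrt\rho=0.7>\xi_c$, and by Corollary~\ref{c1} the exact order is
$t^{-3/2}e^{-9t}$. The exponent of \cite{Z2018} is at most $\mu_2=1$
for any parameters, because $\alpha_{10}\le\mu_2$ if
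$\epsilon\la\ge\mu_1-\mu_2$, and $\alpha_{20}<\mu_2$ otherwise. If the
arrival rate is allowed to be periodic, with the same mean and any
period, then by Theorem~\ref{t4} the infimum of the exponent is
$50/99$.

\end{document}
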